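\documentclass[a4paper,12pt]{amsart}

\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib,amssymb,float,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ci{\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\lra{\leftrightarrow}
\newcommand{\spn}[1]{\langle #1 \rangle}

\begin{document}

\title[Record DAGs]{Record DAGs: Chain Graphs without Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Every AMP chain graph (CG) is known to be Markov equivalent to a directed and acyclic graph (DAG) with deterministic nodes, once some nodes are marginalized out and some selection nodes are conditioned on. We show that the selection nodes are unnecessary, and that the result extends to LWF CGs and to every graph with the four types of edges of Lauritzen and Sadeghi. To this end, we let each observed node be the vector of its parents, and call the result a record DAG. For AMP and LWF CGs, the number of latent nodes is linear in the size of the CG. The class of record DAGs that we use is closed under both marginalization and conditioning. This answers two questions of Pe\~na. We also show that, for AMP CGs, selection and determinism can be dropped together: The separations of the CG are those between disjoint groups of nodes in an ordinary DAG. We characterize the LWF CGs with this property. Finally, we show that the results fail if the observed nodes are required to be scalars with a regular distribution in a linear Gaussian system.
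\end{abstract}

\maketitle

\section{Introduction}

Chain graphs (CGs) combine directed and undirected edges in one representation of an independence model. Which model they represent depends on the interpretation chosen, the best known being the LWF interpretation \citep{LW89,F90} and the AMP interpretation \citep{AMP01,LPM01}. A directed and acyclic graph (DAG) comes with a process that generates the data one variable at a time. It is much less clear what process gives rise to the independencies of a CG. In particular, there are AMP and LWF CGs that are not Markov equivalent to any ordinary DAG under marginalization and conditioning \citep[Section 9.4]{RS02}.

\citet[Corollary 2]{P13} overcame this obstacle for AMP CGs by allowing deterministic nodes: Every AMP CG is Markov equivalent to a DAG with deterministic error nodes, which are marginalized out, and selection nodes, which are conditioned on. He also obtained a class of graphs that is closed under marginalization. He asked whether closure under conditioning can be achieved as well, and whether the whole programme can be carried out for LWF CGs. In this paper, we strengthen his theorem and answer both questions. We keep his semantics of deterministic nodes but use a different deterministic relationship, namely that an observed node records the values of its parents. Our results are the following.

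\begin{itemize}
\item Every graph with the four types of edges of \citet{LS18}, under any marginalization and conditioning, is Markov equivalent to a DAG with deterministic nodes under \emph{marginalization alone} (Corollary \ref{cor:main}). This covers AMP, LWF and multivariate regression CGs, ancestral graphs, chain mixed graphs and graphs with cycles. The DAG has three layers. It has polynomially many nodes in general, and linearly many for the CGs just mentioned.

\item These DAGs belong to a class that is closed under marginalization and conditioning. Neither operation adds latent nodes (Theorem \ref{the:closed}).

\item Every AMP CG is Markov equivalent to an ordinary DAG, with \emph{neither selection nor deterministic nodes}, some of whose nodes are observed in disjoint groups (Corollary \ref{cor:amp}). The number of nodes is again linear. We determine exactly which LWF CGs admit such a representation (Theorem \ref{the:lwf}).
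\end{itemize}

The price of these results is that the observed variables are vectors, whereas those of \citet{P13} are Gaussian scalars. We show that this price has to be paid (Theorem \ref{the:scalar}): With regular Gaussian scalars, there is an AMP CG that needs selection, and an LWF CG that cannot be obtained even with selection.

The closest later results that we know of are the following. \citet{P14} extended the theorem to marginal AMP CGs, still with deterministic and selection nodes. \citet{P15} proved that every LWF or AMP CG is inclusion optimal with respect to an intersection of DAG models under conditioning. This is weaker than equality, and he doubted that equality can always be reached. Theorem \ref{the:lwf} confirms the doubt for LWF CGs. \citet{LR02} explain LWF CGs by the equilibria of processes with feedback, and \citet{TSS26} add confounding to this explanation. Our processes are acyclic and end after finitely many steps. \citet{S16} gives classes of graphs that contain LWF CGs and are closed under marginalization and conditioning, but these classes do not cover AMP CGs.

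Several of our ingredients come from earlier work. Explicit error nodes, and the replacement of an undirected edge between them by a selection node, are taken from \citet{P13}. DAGs whose nodes are observed in disjoint groups have been studied by \citet{PK17}, \citet{ARTB23} and \citet{WNR23}. \citet{PK17} noticed that the independencies between groups may not be those of any DAG. We use this phenomenon to produce prescribed independence models. Stacking several variables into one is also a familiar device in completeness proofs such as that of \citet{SB98}.

Section \ref{sec:preliminaries} fixes the notation, and Section \ref{sec:records} introduces record DAGs. Section \ref{sec:flat} transforms any graph into a record DAG with selection. Section \ref{sec:closed} proves the closure property, which removes the selection. Section \ref{sec:blocks} deals with disjoint groups, and Section \ref{sec:scalar} with scalar nodes. Section \ref{sec:conclusions} concludes.

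\section{Preliminaries}\label{sec:preliminaries}

We follow \citet{LS18}. A \emph{graph} $G$ over a finite set $V$ may have lines $A - B$, arrows $A \ra B$, arcs $A \lra B$ and dotted lines $A \cdots B$, with $A \neq B$. Multiple edges and cycles are allowed. Every edge other than a line has a \emph{mark} at each end: An arrow has a tail and a head, an arc has two heads, and a dotted line has two dots. We often write $A$ for $\{A\}$.

A \emph{route} is an alternating sequence of nodes and of edges joining them. It may repeat nodes and edges, and it may consist of a single node. A \emph{path} is a route without repeated nodes. A route is \emph{descending} if each of its edges is a line or an arrow pointing forward. We write $de(A)$ for the set of nodes that can be reached from $A$ by a descending route, and $an(X)=\{A : de(A) \cap X \neq \emptyset\}$. Thus, $A \in de(A)$ and $X \subseteq an(X)$. A set $X$ is \emph{ancestral} if $an(X)=X$. The \emph{component} $co(A)$ is the set of nodes that can be reached from $A$ through lines only. Dotted lines play no role in these definitions.

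A \emph{section} of a route is a maximal subroute made of lines, possibly a single node. It is a \emph{collider} if it is bounded by two heads, or by a head and a dot. All other sections, including the first and the last, are non-colliders. A route is \emph{$Z$-open} when
\begin{itemize}
\item all its collider sections meet $Z$, and
\item all its non-collider sections avoid $Z$.
\end{itemize}
For disjoint $X,Y,Z \subseteq V$, the statement $X \ci Y | Z$ belongs to the independence model $I(G)$ if no $Z$-open route joins a node in $X$ and a node in $Y$. For a model $M$ over $V$ and disjoint $L,S \subseteq V$, the model $[M]_L^S$ over $V \setminus (L \cup S)$ contains $X \ci Y | Z$ iff $M$ contains $X \ci Y | Z \cup S$.

An \emph{LWF CG} is a graph with lines and arrows only, without multiple edges, and with no arrow $A \ra B$ such that $A \in de(B)$. A DAG is an LWF CG without lines. An \emph{AMP CG} is the result of replacing all the lines of an LWF CG by dotted lines. For DAGs and AMP CGs, $I(G)$ is the usual model \citep[Lemmas 2 and 3]{LS18}. We need three further known facts.

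\begin{itemize}
\item[(F1)] Let $G$ be an LWF CG. The \emph{moral graph} of an ancestral set $W$ is the undirected graph over $W$ that joins two nodes if they are adjacent in $G$ or both have children in some component $K \subseteq W$. Then, $X \ci Y | Z$ is in $I(G)$ iff every path from $X$ to $Y$ in the moral graph of $an(X \cup Y \cup Z)$ meets $Z$ \citep{SB98,S98}.

\item[(F2)] If each node of a DAG is a function of its parents and its own error, and the errors are mutually independent, then every separation in the DAG is a conditional independence \citep{LDLL90}.

\item[(F3)] For every DAG, some regular Gaussian distribution is \emph{faithful} to it, i.e. its conditional independencies are exactly the separations in the DAG \citep[Theorem 6.1]{LPM01}.
\end{itemize}

The next lemma is a standard detour argument, see e.g. \citet{K02}.

\begin{lemma}\label{lem:detour}
Let $\rho$ be a route whose non-collider sections avoid $Z$ and whose collider sections meet $an(Z)$. Then, there is a $Z$-open route with the same endpoints.
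\end{lemma}

\begin{proof}
Suppose that a collider section avoids $Z$, and let $A \in an(Z)$ be on it. At $A$, insert a shortest descending route $\pi$ from $A$ to $Z$, followed by its reverse. If $\pi$ has only lines, then the section now meets $Z$. Otherwise, the section where the detour turns back is bounded by two heads and meets $Z$. The other new sections, including the two parts of the old one, avoid $Z$ and are bounded by a tail on one side. Repeat this for every collider section that avoids $Z$.
\end{proof}

\section{DAGs with Deterministic Nodes and Record DAGs}\label{sec:records}

A \emph{linear Gaussian system} on a DAG $H$ makes each node a random vector, equal to a linear function of its parents plus an error. The errors are mutually independent, Gaussian with mean zero, and possibly degenerate. Let $p$ be the resulting distribution, and let $D(Z)$ be the set of nodes that are almost surely functions of $Z$. Following \citet[Section 3]{P13}, who extends \citet{GVP90}, we treat determined nodes as if they were conditioned on. That is, $X \ci Y | Z$ is in $I_D(H)$ if no $D(Z)$-open route joins $X$ and $Y$.

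Let the nodes of $H$ be partitioned into observed nodes $V$, latent nodes $L$ and selection nodes $S$. We say that the system \emph{generates} a model $M$ over $V$ when
\begin{itemize}
\item $M=[I_D(H)]_L^S$, and
\item $X \ci Y | Z$ is in $M$ iff $X$ and $Y$ are independent given $Z \cup S$ in $p$.
\end{itemize}
It does so \emph{without selection} if $S=\emptyset$. The first condition is the Markov equivalence considered by \citet{P13}. The second rules out vacuous solutions. For instance, one could turn the selection nodes into latent constants. They would then belong to $D(\emptyset)$ and open routes, but they would not create any dependence.

A \emph{labelled graph} over $V$ is a pair $(H,\lambda)$, where $H$ is a graph over some other set $U$ and each $q \in U$ has a label $\lambda(q) \subseteq V$. We think of $\lambda(q)$ as the set of observed variables that record $q$. For $Z \subseteq V$, let
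\[
U_Z=\{q \in U : \lambda(q) \cap Z \neq \emptyset\}.
\]
The model $I(H,\lambda)$ contains $X \ci Y | Z$ iff no $U_Z$-open route of $H$ joins a node in $U_X$ and a node in $U_Y$. Note that a single node in $(U_X \cap U_Y) \setminus U_Z$ is such a route. If $H$ is a DAG, then we call $(H,\lambda)$ a \emph{record DAG}. Its \emph{completion} $H^+$ is the DAG obtained by adding each $A \in V$ to $H$ as a childless node with parents $U_A$.

\begin{lemma}\label{lem:records}
Let $(H,\lambda)$ be a record DAG in which, for each $A \in V$, some node has label $\{A\}$. Then, a linear Gaussian system on $H^+$ with latent nodes $U$ generates $I(H,\lambda)$ without selection.
\end{lemma}

\begin{proof}
By (F3), give $U$ a regular Gaussian distribution with mean zero that is faithful to $H$. Regressing each node on its parents turns it into a linear Gaussian system on $H$. Let each $A \in V$ be the vector of its parents $U_A$. By regularity, no node in $U$ is a function of the other nodes in $U$. This and the assumption on the labels give $D(Z)=Z \cup U_Z$ for all $Z \subseteq V$.

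Consider a $D(Z)$-open route in $H^+$ between distinct $\alpha, \beta \in V \setminus Z$. An inner node $A \in V$ would be a collider, and so $A \in Z$. Its neighbours on the route would then be non-colliders in $U_Z$, which is impossible. Therefore, these routes are exactly those of the form $\alpha \la q, \ldots, q' \ra \beta$ where $q, \ldots, q'$ is a $U_Z$-open route of $H$. Hence, $[I_D(H^+)]_U^\emptyset=I(H,\lambda)$.

Finally, $X$ and $Y$ are independent given $Z$ iff $U_X \setminus U_Z$ and $U_Y \setminus U_Z$ are independent given $U_Z$. If these two sets share a node, then the independence fails by regularity, and the node is an open route. Otherwise, faithfulness implies that the independence holds iff no $U_Z$-open route joins them.
\end{proof}

The assumption on the labels can always be met by adding isolated nodes, which does not change $I(H,\lambda)$. Note also that the proof works with a strictly positive discrete distribution that is faithful to $H$ \citep{M95}. In that case, every node of $H^+$ is simply a variable with finitely many states.

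A record DAG is \emph{flat} if its nodes are divided into \emph{roots} and \emph{sinks}, and every arrow goes from a root to a sink. Its completion has then three layers. A route in a flat record DAG is $U_Z$-open iff its inner sinks are in $U_Z$ while its roots and endpoints are not. Deleting the part of a route between two occurrences of a node preserves this condition. So, in flat record DAGs, we may use paths or routes as convenient.

\section{From Graphs with Four Types of Edges to Flat Record DAGs}\label{sec:flat}

Let $G$ be any graph over $V$, and let $\sigma \notin V$ be a new variable that stands for selection. We transform $G$ into a flat record DAG $(G',\lambda)$ over $V \cup \sigma$. The idea is to represent the non-collider sections of a route by roots $\epsilon_A$, and each collider section by one sink that is recorded by its whole component. Two dots do not form a collider and, thus, the dotted lines must not share these sinks. In the pseudocode below,
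\[
\Gamma(A)=\{\delta_A, \gamma_{co(A)}\} \cup \{\gamma_{eB}, \gamma'_{eB} : e \text{ is a dotted line with an end } B \in co(A)\},
\]
and each occurrence of $\nu$ denotes a new root with empty label.

\begin{table}[H]
\centering
\begin{tabular}{ll}
1 & For each node $A$ of $G$\\
2 & \quad Add the root $\epsilon_A$ with label $\{A\}$ and the sink $\delta_A$ with label $de(A)$\\
3 & \quad For each dotted line $e$ at $A$, add the sinks $\gamma_{eA}, \gamma'_{eA}$ with label $co(A)$\\
4 & For each component $K$, add the sink $\gamma_K$ with label $K$\\
5 & For each node $A$, add $\epsilon_A \ra \delta_A$\\
6 & For each line or dotted line $e$ between $A$ and $B$\\
7 & \quad Add $\epsilon_A \ra s_e \la \epsilon_B$, where $s_e$ is a new sink with label $\{\sigma\}$\\
8 & \quad If $e$ is dotted, add $\epsilon_A \ra \gamma_{eB}$ and $\gamma_{eA} \la \epsilon_B$ and $\gamma'_{eA} \la \nu \ra \gamma'_{eB}$\\
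9 & For each arrow $A \ra B$ and $g \in \Gamma(B)$, add $\epsilon_A \ra g$\\
10 & For each arc $A \lra B$, $g \in \Gamma(A)$ and $g' \in \Gamma(B)$, add $g \la \nu \ra g'$\\
\end{tabular}
\end{table}

An arrow that is added several times is kept once. Figure \ref{fig:example} illustrates the result. Suppose that $G$ has $n$ nodes, $l$ lines, $d$ dotted lines and $a$ arcs. Since $|\Gamma(A)| \leq 4d+2$, the number of nodes of $G'$ is at most
\begin{equation}\label{eq:size}
3n+l+6d+a(4d+2)^2.
\end{equation}

\begin{figure}
\centering
\begin{tabular}{c@{\qquad}c}
\hline
$G$ & $G'$\\[2mm]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,1.5) (A) {$A$};
\node at (1.5,1.5) (E) {$E$};
\node at (0,0) (B) {$B$};
\node at (1.5,0) (C) {$C$};
\path[->] (A) edge (B);
\path[->] (E) edge (C);
\path[-] (B) edge node[above] {$e$} (C);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (eA) {$\epsilon_A$};
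\node at (2,0) (eB) {$\epsilon_B$};
\node at (4,0) (eC) {$\epsilon_C$};
\node at (6,0) (eE) {$\epsilon_E$};
\node at (-1,-1) (dA) {$\delta_A$};
\node at (1,-1) (dB) {$\delta_B$};
\node at (3,-1) (s) {$s_e$};
\node at (5,-1) (dC) {$\delta_C$};
\node at (7,-1) (dE) {$\delta_E$};
\node at (3,1) (g) {$\gamma_{\{B,C\}}$};
\path[->] (eA) edge (dA) edge (dB) edge (g);
\path[->] (eB) edge (dB) edge (s);
\path[->] (eC) edge (dC) edge (s);
\path[->] (eE) edge (dE) edge (dC) edge (g);
\end{tikzpicture}\\
\hline
\end{tabular}
\caption{An LWF CG and its flat record DAG, with two isolated sinks omitted. The transformation in Section \ref{sec:closed} changes the label of $s_e$ from $\{\sigma\}$ to $\{B,C\}$.}\label{fig:example}
\end{figure}

\begin{theorem}\label{the:flat}
$I(G)=[I(G',\lambda)]_\emptyset^\sigma$.
\end{theorem}

\begin{proof}
Fix distinct $\alpha, \beta \in V$ and $Z \subseteq V \setminus \{\alpha,\beta\}$. We show that $G$ has a $Z$-open route between $\alpha$ and $\beta$ iff $G'$ has a $U_{Z \cup \sigma}$-open route between $U_\alpha$ and $U_\beta$.

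Call the nodes added in lines 1--4 \emph{junctions}, and the routes with one or two arrows added in lines 5--10 \emph{links}. A link from lines 6--10 stands for an edge of $G$ between $A$ and $B$. We say that it \emph{attaches} to its first junction at $A$ and to its last junction at $B$, with the marks that the edge has there. If an arrow was added several times, then we let it stand for the first of the edges concerned. A link from line 5 stands for no edge, and attaches to both junctions at $A$ with no mark. The pseudocode has the following properties.

\begin{itemize}
\item[(P1)] Links attach to $\epsilon_A$ at $A$, and never with a head.
\item[(P2)] Links attach to $\delta_A$ at $A$, and all but $\epsilon_A \ra \delta_A$ do so with a head.
\item[(P3)] The label of any other junction is a component. Links attach to it at nodes of this component. They all do so with a head, except for at most one that does so with a dot.
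\end{itemize}
In particular, if a link attaches to $q$ at $A$, then each node in $\lambda(q)$ can be reached from $A$ by a descending route within $\lambda(q)$.

First, let $\rho$ be a $Z$-open route from $\alpha$ to $\beta$ in $G$. Replace each non-collider section $A_1 - \ldots - A_j$ with the route through $\epsilon_{A_1}, \ldots, \epsilon_{A_j}$ given by line 7. Prepend $\delta_{A_1}$ to it if the section is preceded by a head, and append $\delta_{A_j}$ if it is followed by a head. Replace each collider section with a single sink, as follows. If the section is bounded by two heads, use $\gamma_K$ where $K$ is its component. If it is bounded at $A$ by a dotted line $e$, use $\gamma'_{eA}$ when the section across this occurrence of $e$ is a collider too, and $\gamma_{eA}$ otherwise.

Consecutive replacements can be joined in $G'$. Indeed, a replacement ends in $\epsilon_A$ where its section has a tail at $A$, and in a member of $\Gamma(A)$ where it has a head at $A$. So, lines 9 and 10 take care of arrows and arcs. A dotted line is taken care of by line 7 if it joins two non-colliders, and by line 8 otherwise. We obtain a route $\rho'$ from $\epsilon_\alpha$ to $\epsilon_\beta$. Its roots are outside $U_{Z \cup \sigma}$. Its sinks are in $U_{Z \cup \sigma}$, except for the occurrences of nodes $\delta_A$ with $de(A) \cap Z=\emptyset$. Call these occurrences \emph{bad}.

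Suppose that a bad occurrence of $\delta_A$ was prepended, so that $\rho$ enters $A$ through a head. The section entered lies in $de(A)$. Hence, it avoids $Z$ and is a non-collider. So, either it is the last section or $\rho$ leaves it through the tail of an arrow. In the latter case, the next section is again entered through a head and lies in $de(A)$. By induction, the rest of $\rho$ is descending. Consequently, $\beta \in \lambda(\delta_A)$, and no appended occurrence comes later. Symmetrically, a bad appended occurrence has $\alpha$ in its label. Now let $\rho'$ start at its last bad appended occurrence, if there is one, and stop at its first bad prepended occurrence, if there is one. What remains is a $U_{Z \cup \sigma}$-open route between $U_\alpha$ and $U_\beta$.

Second, let $\rho'$ be a $U_{Z \cup \sigma}$-open path from $U_\alpha$ to $U_\beta$ in $G'$. Its endpoints are junctions, because no other label meets $V$. So, $\rho'$ consists of junctions $q_0, \ldots, q_k$ joined by $k$ distinct links. Moreover, $\lambda(q_i)$ meets $Z$ iff $q_i$ is an inner sink. If $k=0$, then $\alpha$ and $\beta$ can be reached from a common node by descending routes within $\lambda(q_0)$. Together they form a route that has no colliders and avoids $Z$, and we are done.

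If $k \geq 1$, then define routes $\pi_i$ of $G$ within $\lambda(q_i)$ as follows. Let $\pi_k$ be a descending route to $\beta$ from the node where the last link attaches to $q_k$. Let $\pi_0$ be the reverse of a descending route to $\alpha$ from the node where the first link attaches to $q_0$. For $0<i<k$, let $\pi_i$ be the single node $A$ if $q_i \in \{\epsilon_A,\delta_A\}$. Otherwise, let it be a route of lines between the nodes where the two links attach to $q_i$. Concatenate $\pi_0, \ldots, \pi_k$ through the edges that the links stand for, identifying the two copies of $A$ in the case of a link $\epsilon_A \ra \delta_A$. This gives a route $\rho$ from $\alpha$ to $\beta$ in $G$. We check that it satisfies the conditions of Lemma \ref{lem:detour}.

An occurrence on $\rho$ of a node in $Z$ belongs to some $\pi_i$ such that $q_i$ is an inner sink. If $q_i=\delta_A$, then $A \in Z$ and so $\epsilon_A$ is not on $\rho'$. Then, $\pi_i$ is a collider section by (P2). If $q_i$ is any other sink, then $\pi_i$ is a collider section by (P3). Thus, the non-collider sections of $\rho$ avoid $Z$.

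Now take a collider section of $\rho$ and a head that bounds it, say at $A$. This head is not on an arrow of $\pi_k$, nor is it the mark with which the last link attaches to $q_k$. Otherwise, since $\pi_k$ is descending, the section would be the last one or be followed by a tail. The same applies to $\pi_0$ and $q_0$. So, it is the mark with which a link attaches to an inner junction $q_i$, and this junction is a sink by (P1). Then, $\lambda(q_i)$ meets $Z$. Since $\lambda(q_i) \subseteq de(A)$, we have $A \in an(Z)$ as required.
\end{proof}

\section{Flat Record DAGs Are Closed under Marginalization and Conditioning}\label{sec:closed}

Let $(H,\lambda)$ be a flat record DAG over $V$, and let $L,S \subseteq V$ be disjoint. To marginalize out $L$, it is enough to erase it from the labels. Conditioning on $S$ is less obvious, because the sinks in $U_S$ must behave as selection nodes even when the conditioning set is empty. Our solution is to have each such sink recorded by all the variables that the selection affects. If one of these variables is conditioned on, then so is the sink. If none is, then the selection merely makes them pairwise dependent, and the shared record does the same.

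The following pseudocode produces a flat record DAG $(H',\lambda')$ over $V \setminus (L \cup S)$. Let $T$ be the set of sinks in $U_S$. Consider the subgraph of $H$ induced by $T$ and the roots outside $U_S$, and ignore the directions of its arrows. A \emph{cluster} is a maximal connected set of nodes in this subgraph that meets $T$.

\begin{table}[H]
\centering
\begin{tabular}{ll}
1 & Let $(H',\lambda')$ be $(H,\lambda)$ without the roots in $U_S$\\
2 & For each cluster $\kappa$\\
3 & \quad Let $Q_\kappa$ consist of the roots in $\kappa$ and their children outside $T$\\
4 & \quad Change the label of every sink in $\kappa$ to $R_\kappa=\bigcup_{q \in Q_\kappa} \lambda(q)$\\
5 & Remove the elements of $L$ from all the labels\\
\end{tabular}
\end{table}

\begin{theorem}\label{the:closed}
$[I(H,\lambda)]_L^S=I(H',\lambda')$.
\end{theorem}

\begin{proof}
Line 5 does not change $U_X$ for any $X$ that avoids $L$. So, we may assume that $L=\emptyset$. Note that no label meets $S$ after line 4. Fix distinct $\alpha, \beta \in V \setminus S$ and $Z \subseteq V \setminus (S \cup \{\alpha,\beta\})$. An \emph{old path} is a $U_{Z \cup S}$-open path between $U_\alpha$ and $U_\beta$ in $(H,\lambda)$. A \emph{new path} is a $U_Z$-open path between $U_\alpha$ and $U_\beta$ in $(H',\lambda')$, where the sets are now computed from $\lambda'$. We must show that an old path exists iff a new path exists. No old path visits a root removed in line 1. Call a cluster $\kappa$ \emph{idle} if $R_\kappa \cap Z=\emptyset$.

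First, assume that $\alpha, \beta \in R_\kappa$ for some idle cluster $\kappa$. Then, any sink in $\kappa$ is by itself a new path. Moreover, choose $q,q' \in Q_\kappa$ with $\alpha \in \lambda(q)$ and $\beta \in \lambda(q')$, and join them by a path whose inner nodes are in $\kappa$. Its inner sinks are in $T$. Its roots and endpoints are in $Q_\kappa$ and, thus, their labels avoid $Z \cup S$. So, it is an old path.

Second, assume that there is no such cluster. We claim that no old or new path visits a sink in an idle cluster $\kappa$. Indeed, such a path can only leave $\kappa$ by moving from a root to a sink in $Q_\kappa$. The label of that sink avoids $Z \cup S$ and, thus, the path ends there. Hence, both endpoints are in $Q_\kappa$ or, in the case of a new path, possibly in $\kappa \cap T$. Their labels are then contained in $R_\kappa$, which contradicts the assumption. Now, the sinks in the clusters that are not idle are conditioned on in both graphs, and the nodes outside $T$ have the same labels in both graphs. Therefore, the old and the new paths coincide.
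\end{proof}

We can now state our main result.

\begin{corollary}\label{cor:main}
Let $G$ be any graph with lines, arrows, arcs and dotted lines, and let $L,S \subseteq V$ be disjoint. Then, $[I(G)]_L^S$ is generated without selection by a linear Gaussian system on a DAG $H^+$ with three layers. In particular, if $U$ denotes the latent nodes of $H^+$, then
\[
[I(G)]_L^S=[I_D(H^+)]_U^\emptyset.
\]
The latent nodes are scalars, their number is at most \eqref{eq:size}, and every observed node is the vector of its parents.
\end{corollary}

\begin{proof}
By Theorem \ref{the:flat}, $[I(G)]_L^S=[I(G',\lambda)]_L^{S \cup \sigma}$. By Theorem \ref{the:closed}, this is the model of a flat record DAG whose nodes are among those of $G'$. For each $A \in V \setminus (L \cup S)$, it retains the root $\epsilon_A$ with label $\{A\}$. So, Lemma \ref{lem:records} applies.
\end{proof}

The bound is $3n+l$ for LWF CGs, $3n+6d$ for AMP CGs, and $3n+l+4a$ for any graph without dotted lines. A marginal AMP CG represents a marginal of an AMP CG with one extra node per arc \citep{P14} and, thus, it needs at most $3(n+a)+6d$ latent nodes.

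\section{From AMP CGs to Ordinary DAGs Via LWF CGs}\label{sec:blocks}

In Corollary \ref{cor:main}, several observed variables may record the same node. We now ask when this can be avoided. A \emph{block DAG} is a record DAG, not necessarily flat, in which every label has at most one element. The observed variables are then disjoint groups $U_A$ of nodes, and $X \ci Y | Z$ is the ordinary separation $U_X \ci U_Y | U_Z$. By (F3), these are exactly the independencies between the groups in some regular Gaussian distribution. So, no determinism is involved. We settle the question for LWF CGs first, and then reduce AMP CGs to them.

\begin{theorem}\label{the:lwf}
The following are equivalent for an LWF CG $G$.
\begin{itemize}
\item[(a)] Whenever two distinct non-adjacent nodes both have children in a component $K$, they have a common child in $an(K)$.
\item[(b)] $I(G)=I(H,\lambda)$ for a block DAG with $3n+2l$ nodes.
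\item[(c)] $I(G)=[I(H,\lambda)]_L^S$ for a block DAG of any size over some set $V \cup L \cup S$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly, (b) implies (c). To prove that (a) implies (b), order each component so that every node but the first is joined by a line to an earlier node. Construct $(H,\lambda)$ as follows.

\begin{table}[H]
\centering
\begin{tabular}{ll}
1 & For each node $A$, add $A^0 \ra A^1 \ra A^2$, all with label $\{A\}$\\
2 & For each arrow $A \ra B$, add $A^2 \ra B^0$\\
3 & For each line $e$ between $A$ and $B$, where $A$ is earlier than $B$\\
4 & \quad Add $B^1 \ra u_e \ra A^1$, where $u_e$ is a new node with label $\{A\}$\\
5 & \quad Add $A^2 \ra w_e \ra B^2$, where $w_e$ is a new node with label $\{B\}$\\
\end{tabular}
\end{table}

The result is acyclic. Indeed, no directed cycle can use line 2 because $G$ is a CG. Within a component, the superscripts never decrease along a directed route, line 4 moves backward in the order, and line 5 moves forward.

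Fix disjoint $X,Y,Z \subseteq V$. Let $W=an(X \cup Y \cup Z)$ in $G$, and $W'=an(U_{X \cup Y \cup Z})$ in $H$. Every arrow of $H$ leads from a label $A$ to a label in $de(A)$. So, the nodes in $W'$ have their labels in $W$. Conversely, if $A$ and $B$ are in the same component and $R$ is its first node, then $H$ has a directed route from $A^1$ to $B^2$ through $R^1 \ra R^2$. Together with lines 1 and 2, this gives a directed route from $A^1$ to $B^2$ whenever $B \in de(A)$. So, $A^1 \in W'$ for all $A \in W$.

Now compare the moral graphs of $W$ and $W'$. Suppose that two nodes with different labels $A$ and $B$ are joined in the latter. If they are adjacent in $H$, then $A$ and $B$ are adjacent in $G$. Otherwise, they have a common child in $W'$. This child is of the form $C^0$, because no other node has parents with different labels. Then, $C \in W$ is a common child of $A$ and $B$. In both cases, $A$ and $B$ are joined in the moral graph of $W$.

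Suppose conversely that $A$ and $B$ are joined in the moral graph of $W$. Then, the moral graph of $W'$ has a path between $A^1$ and $B^1$ whose nodes have labels $A$ or $B$. For a line, it is the path in line 4. For an arrow $A \ra B$, it is $A^1, A^2, B^0, B^1$. If $A$ and $B$ are not adjacent in $G$, then (a) gives them a common child $C \in W$. Then, $C^0 \in W'$ and the path is $A^1, A^2, B^2, B^1$. Therefore, $Z$ separates $X$ from $Y$ in the first moral graph iff $U_Z$ separates $U_X$ from $U_Y$ in the second. Now (b) follows from (F1).

Finally, assume that (c) holds and that (a) fails for $A$, $B$ and $K$. Choose $K$ so that $W=an(K)$ is minimal for this pair of nodes. Then, $K$ is the only component in $W$ where both $A$ and $B$ have children. Note that $W \setminus K$ is ancestral and contains $A$ and $B$, and that no node in $K$ has a child in $W$. Let $Z=W \setminus \{A,B\}$. By (F1),
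\begin{itemize}
\item[(i)] $A \ci B | Z$ is not in $I(G)$,
\item[(ii)] $A \ci B | Z \setminus K$ is in $I(G)$, and
\item[(iii)] $A \ci C | W \setminus \{A,C\}$ is in $I(G)$ for each $C \in K$ that is not a child of $A$.
\end{itemize}
By (i), $H$ has a $U_{Z \cup S}$-open route from $U_A$ to $U_B$. Let $\rho$ be a shortest one. Since labels have at most one element, $U_A$ and $U_B$ avoid $U_{Z \cup S}$. So, no inner node of $\rho$ has label $A$ or $B$, for otherwise we could cut $\rho$ there. By (ii), some node of $\rho$ has its label in $K$.

Suppose that some node of $\rho$ has a label $C \in K$ that is not a child of $A$, and cut $\rho$ at the first such node. The initial part has no node with label $B$, and only its last node has label $C$. Hence, it is open given $U_{(W \setminus \{A,C\}) \cup S}$, which contradicts (iii). Therefore, all the labels in $K$ that occur on $\rho$ are children of $A$. By symmetry, they are also children of $B$. Then, $A$ and $B$ have a common child in $K$, which is a contradiction.
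\end{proof}

The LWF CG in Figure \ref{fig:example} violates (a). So, it needs shared records even if latent and selection variables are available. In particular, its model is not an intersection of models of ordinary DAGs under marginalization and conditioning, as \citet{P15} suspected for conditioning. To see it, note that any such intersection is of the form in (c): Take the disjoint union of the DAGs, give label $\{A\}$ to every copy of $A$, label $\{\sigma\}$ to the selection nodes and the empty label to the latent nodes, and condition on $\sigma$.

We turn to AMP CGs, for which no condition is needed. The pseudocode below transforms an AMP CG $G$ into a labelled graph $(G^b,\lambda)$.

\begin{table}[H]
\centering
\begin{tabular}{ll}
1 & For each node $A$, add $\epsilon_A \ra A^*$, both with label $\{A\}$\\
2 & For each dotted line $e$\\
3 & \quad Add the node $\nu_e$ with empty label\\
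4 & \quad For each end $A$ of $e$\\
5 & \qquad Add $\epsilon_A - \nu_e \ra \gamma_{eA}$, where $\gamma_{eA}$ is a new node with label $\{A\}$\\
6 & For each arrow $B \ra A$\\
7 & \quad Add $B^* \ra A^*$, and add $B^* \ra \gamma_{eA}$ for each dotted line $e$ at $A$\\
\end{tabular}
\end{table}

The nodes $\epsilon_A$ and $\nu_e$ have no parents and they are the only ends of lines. The nodes $\gamma_{eA}$ have no children, and the arrows between starred nodes copy those of $G$. So, $G^b$ is an LWF CG. It satisfies (a), because every component with a parent is a singleton.

\begin{theorem}\label{the:amp}
$I(G)=I(G^b,\lambda)$.
\end{theorem}

\begin{proof}
A route of $G^b$ is $U_Z$-open iff the occurrences of nodes in $U_Z$ on it are exactly those between two heads. Fix distinct $\alpha, \beta \in V$ and $Z \subseteq V \setminus \{\alpha,\beta\}$.

First, let $\rho$ be a $Z$-open route between $\alpha$ and $\beta$ in $G$. Replace each dotted line $e$ on it with $\nu_e$. Replace each occurrence of a node $A$ according to the marks next to it: Use $A^*$ if there is no dot, $\epsilon_A$ if there are only dots, $\gamma_{eA}$ if there are a head and a dot of $e$, and $\epsilon_A \ra A^*$ if there are a dot and a tail, with $\epsilon_A$ on the side of the dot. Lines 5 and 7 join these pieces into a route between $U_\alpha$ and $U_\beta$. Its nodes between two heads are exactly those that replace colliders of $\rho$. So, it is $U_Z$-open.

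Second, let $\rho'$ be a shortest $U_Z$-open route between $U_\alpha$ and $U_\beta$ in $G^b$. No node $\nu_e$ occurs twice on it, since we could delete the part in between. Moreover, the two neighbours of $\nu_e$ on $\rho'$ have different labels. To see it, suppose that both are in $\{\epsilon_A,\gamma_{eA}\}$. If they are the same node $q$, then we could replace $q,\nu_e,q$ with $q$. If they differ, then $A \notin Z$ because $\epsilon_A$ is on $\rho'$. Then, the childless node $\gamma_{eA}$ is an endpoint, and we could let the route end at $\epsilon_A$ instead.

Call a maximal subroute of $\rho'$ whose nodes all have the same label $\{A\}$ a \emph{visit} to $A$. Consecutive visits are joined by an arrow from line 7, or through a node $\nu_e$ such that $e$ joins their labels. So, contracting the visits gives a route $\rho$ between $\alpha$ and $\beta$ in $G$.

Consider a visit to $A \in Z$. All its nodes are between two heads and, thus, it is a single node $A^*$ or $\gamma_{eA}$. At most one of its two arrows comes from $\nu_e$, and the rest come from starred nodes. So, it becomes a collider of $\rho$. Consider now a visit to $A \notin Z$. It can only become a collider if one of the edges bounding it is an arrow $B^* \ra q$ with $q$ in the visit. Since $q$ is not between two heads, either $q$ is an endpoint of $\rho'$, or $q=A^*$ and its other edge is an arrow from line 7 that leaves $A^*$. In both cases, the visit becomes a non-collider. Hence, $\rho$ is $Z$-open.
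\end{proof}

Our second major result removes both the selection nodes and the deterministic nodes from the theorem of \citet{P13}, and keeps the number of nodes linear.

\begin{corollary}\label{cor:amp}
For every AMP CG $G$ with $n$ nodes and $d$ dotted lines, there are an ordinary DAG $H$ with $6n+13d$ nodes and disjoint sets $U_A$ of its nodes, $A \in V$, such that for all disjoint $X,Y,Z \subseteq V$
\[
X \ci Y | Z \text{ is in } I(G) \quad \text{iff} \quad U_X \ci U_Y | U_Z \text{ is in } I(H).
\]
\end{corollary}

\begin{proof}
The LWF CG $G^b$ has $2n+3d$ nodes and $2d$ lines. By Theorem \ref{the:lwf}, $I(G^b)=I(H,\mu)$ for a block DAG with $3(2n+3d)+4d$ nodes. Let $U_A$ consist of the nodes of $H$ whose $\mu$-label is a node of $G^b$ with $\lambda$-label $\{A\}$, and apply Theorem \ref{the:amp}.
\end{proof}

Leaving some groups unobserved extends the representation to all marginals of AMP CGs and, thus, to marginal AMP CGs.

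\section{Scalar Gaussian Nodes Are Not Enough}\label{sec:scalar}

In this section, we show that vector-valued observed nodes cannot be dispensed with. Let $V=\{A_1,A_2,A_3,A_4\}$, with indices modulo 4. Let $G_1$ be the AMP CG $A_1 \cdots A_2 \cdots A_3 \cdots A_4 \cdots A_1$, and let $G_2$ be the LWF CG $A_1 \ra A_2 - A_3 \la A_4$.

\begin{theorem}\label{the:scalar}
Consider a linear Gaussian system on a DAG over $V \cup L \cup S$ such that the nodes in $V$ are scalars and $p(V|S)$ is regular. The nodes in $L \cup S$ may be of any dimension, and deterministic relationships are allowed. Then,
\begin{itemize}
\item[(i)] if $S=\emptyset$, the system does not generate $I(G_1)$, and
\item[(ii)] whatever $S$ is, the system does not generate $I(G_2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that the system generates $I(G_1)$ or $I(G_2)$. Both models contain
\begin{equation}\label{eq:cycle}
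A_1 \ci A_3 | \{A_2,A_4\} \quad \text{and} \quad A_2 \ci A_4 | \{A_1,A_3\},
\end{equation}
and neither contains a statement of the form
\begin{equation}\label{eq:forbidden}
A_i \ci A_{i+1} | A_{i-1} \quad \text{or} \quad A_i \ci A_{i-1} | A_{i+1}.
\end{equation}

The \emph{family} of a node consists of the node and its parents. A \emph{splitting} of an ancestral set $N$ is a partition $N_0,N_1,N_2$ of it such that no node in $N$ has a family that meets both $N_1$ and $N_2$. By (F1) and (F2), $N_1$ and $N_2$ are then independent given $N_0$. Conversely, suppose that no $Z$-open route joins $\alpha,\beta \notin Z$, and that $N$ is ancestral with $\{\alpha,\beta\} \subseteq N \subseteq an(\{\alpha,\beta\} \cup Z)$. By (F1), $N$ has a splitting with $N_0=Z \cap N$, $\alpha \in N_1$ and $\beta \in N_2$.

For a set of nodes $Q$, let $\spn{Q}$ be the linear span of the residuals of their coordinates after regression on $S$. Then, $q \in D(Z \cup S)$ iff $\spn{q} \subseteq \spn{Z}$. By regularity, $\spn{A_1}, \ldots, \spn{A_4}$ are linearly independent spaces of dimension one.

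The first statement in \eqref{eq:cycle} gives a splitting of $an(V \cup S)$ with $A_1 \in N_1$, $A_3 \in N_2$ and $\{A_2,A_4\} \cup S \subseteq N_0 \subseteq D(\{A_2,A_4\} \cup S)$. Let $E_1=\spn{N_0 \cup N_1}$ and $E_3=\spn{N_0 \cup N_2}$. A variable in both spaces is independent of itself given $\{A_2,A_4\} \cup S$, so it lies in $\spn{A_2,A_4}$. Define $E_2$ and $E_4$ likewise from the second statement. Then,
\[
E_1 \cap E_3=\spn{A_2,A_4}, \qquad E_2 \cap E_4=\spn{A_1,A_3}, \qquad \spn{A_i} \subseteq E_i,
\]
and hence $\spn{A_i} \not\subseteq E_{i+2}$. Moreover, the span of the family of any node in $an(V \cup S)$ lies in $E_1$ or $E_3$, and it also lies in $E_2$ or $E_4$.

Order $an(V \cup S)$ so that parents precede children and $an(S)$ comes first. Let $q_i$ be the first node with $\spn{q_i}=\spn{A_i}$. We claim that $q_1, \ldots, q_4 \in an(S)$. Assume to the contrary that the last of them is outside $an(S)$. Since \eqref{eq:cycle} and \eqref{eq:forbidden} are invariant under rotating and reflecting the indices, we may assume that it is $q_4$ and that the span of its family lies in $E=E_3 \cap E_4$. Let $N$ be the ancestral set of the nodes up to and including $q_4$, and let
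\[
N_0=\{q \in N : \spn{q} \subseteq \spn{A_3}\}, \quad N_1=\{q \in N \setminus N_0 : \spn{q} \subseteq E\}, \quad N_2=N \setminus (N_0 \cup N_1).
\]
Note that $S \cup q_3 \subseteq N_0$, $q_4 \in N_1$ and $q_1 \in N_2$.

We show that this is a splitting. Suppose that the family of a node in $N$ meets $N_2$ and contains some $q \in N_1$. Its span does not lie in $E$ and, thus, it lies in $E_1$ or $E_2$. Now,
\[
E \cap E_2 \subseteq E_3 \cap \spn{A_1,A_3}=\spn{A_3} \quad \text{and} \quad E \cap E_1 \subseteq E_4 \cap \spn{A_2,A_4}=\spn{A_4}.
\]
Since $q \notin N_0$, this forces $\spn{q}=\spn{A_4}$, and so $q=q_4$. However, $q_4$ has no child in $N$, and the span of its own family lies in $E$. This is a contradiction. Thus, we have a splitting, and $q_4$ and $q_1$ are independent given $N_0$. The sets $N_0$ and $A_3 \cup S$ determine each other, and $A_i$ is a function of $q_i \cup S$. Hence, $A_4$ and $A_1$ are independent given $A_3 \cup S$. This puts a statement of the form \eqref{eq:forbidden} in the model, and the claim follows.

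The claim implies that $S \neq \emptyset$, which proves (i). For (ii), note that $I(G_2)$ contains $A_1 \ci A_4 | \emptyset$. So, $an(\{A_1,A_4\} \cup S)$ has a splitting with $S \subseteq N_0 \subseteq D(S)$, $A_1 \in N_1$ and $A_4 \in N_2$. By the claim, $q_2, q_3 \in N_1 \cup N_2$. Then, two consecutive members of the sequence $A_1,q_2,q_3,A_4$ lie in different parts. Hence, two adjacent nodes of $G_2$ are independent given $S$, which is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the independence model of any graph with four types of edges, and of any of its marginals and conditionals, is that of a finite acyclic process that is partially observed and has no selection bias. Flat record DAGs provide these processes and are closed under marginalization and conditioning. So, both questions of \citet{P13} have a positive answer when the observed nodes may be vectors, whereas the question on LWF CGs has a negative answer when they are regular Gaussian scalars. We have also found a difference between the two interpretations of CGs: AMP CGs never need two variables to record the same node, while LWF CGs need it exactly when condition (a) in Theorem \ref{the:lwf} fails.

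Like the theorem that they strengthen, our results are about independence models. They do not say that every distribution that is Markovian with respect to a CG arises from the DAG constructed, nor that the arrows of that DAG describe the effects of interventions in a given application. Two questions remain open. How small can the dimension of the observed nodes be? And does a linear number of latent nodes suffice for all the graphs that have both arcs and dotted lines?

\end{document}
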